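\documentclass{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ba}{\bm a}
\newcommand{\bw}{\bm w}
\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}
\newcommand{\bxi}{\bm \xi}
\newcommand{\cE}{\mathcal E}

\title{A Short Regret Analysis of Bootstrapped UCB}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bootstrapped UCB \citep{hao} explores by means of a multiplier bootstrap quantile and a second-order correction. Its regret bounds for symmetric sub-Weibull rewards were derived from sharp moment and tail estimates for sums of Weibull variables. We give a proof of about two pages whose only probabilistic tools are conditioning, the union bound and Markov's inequality. It covers every tail index and gives the problem-dependent and problem-independent bounds with their published numerical constants. One amendment is unavoidable. As printed, both bounds can fail when the gaps are much larger than the noise scale, a case that the original proof tacitly excludes. We add a term for such arms and show that, in the worst case, it is sharp up to a constant factor.
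\end{abstract}

\section{Introduction}

An optimistic bandit algorithm attaches an upper confidence bound (UCB) to each arm and plays the largest one \citep{auer,lattimore}. Its regret is small if each bound rarely falls below the true mean and rarely lies far above it. When the width of the bound comes from a concentration inequality, that inequality supplies both facts. When the width is computed from the data, each fact needs an argument.

\citet{hao} compute the width by the multiplier bootstrap. Their main result, Theorem 3.2, bounds the regret of the resulting algorithm when the noise is symmetric and sub-Weibull with any index $\beta>0$. The proof rests on a concentration inequality obtained by estimating all moments of a weighted sum. That estimate uses symmetrization, the Khinchin--Kahane inequality and a comparison with exact Weibull variables. It then invokes a moment bound of \citet{bogucki} for $\beta<1$ and a tail bound of \citet{adamczak} for $\beta\ge1$. The sample mean and the bootstrapped quantile are afterwards controlled separately.

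In this paper, we prove the regret bounds without any of these tools. Two observations shorten the argument. First, the sample mean plus the bootstrapped quantile is itself a quantile of a single weighted sum of the noise, so one estimate controls both. Second, we measure errors against the larger of two quantities used by the algorithm, its preliminary bound and its correction term. This radius always dominates a Bernstein-type radius. Hence no sharp inequality is needed for $\beta>1$, and one short truncation argument serves all $\beta$.

The printed theorem needs an amendment, because its proof assumes a lower bound on a sample size that fails for large gaps. We give instances that violate both printed bounds, for every $\beta$ and every choice of the constant $C_\beta$. Our Theorem~\ref{thm:regret} holds for all instances. It consists of the printed bounds plus a term $\Gamma$ that is charged only to arms with large gaps, and the same instances show that $\Gamma$ has the right order.

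Several ingredients come from earlier work. The second-order correction and its proof by sign reversal are due to \citet{arlot}, and the counting of pulls is standard \citep{auer,lattimore}. Conditioning on the bootstrap weights in order to bound the quantile is taken from \citet{hao}. Truncation is a classical approach to heavy tails; see \citet{bakhshizadeh}. We use the version in which one weighted second moment controls both the truncated sum and the largest summand, as in \citet{fan}; see also \citet{lanzinger}. Finer sub-Weibull inequalities, which we do not need, appear in \citet{kuchibhotla}, \citet{zhangwei} and \citet{shen}. Later resampling-based UCB methods \citep{zhang,khorasani,tamas} change the algorithm or the assumptions, and we know of no other proof of the theorem considered here.

Section~\ref{sec:ucb} describes the algorithm and Section~\ref{sec:regret} states the regret bounds. The supplement contains the counterexamples and all proofs. None of the proofs relies on a cited result.

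\paragraph{Notations.} We write $[n]=\{1,\dots,n\}$ and $a\wedge b=\min\{a,b\}$. Vectors are in boldface, $\bar x_n$ is the average of the entries of $\bx_n\in\mathbb R^n$, and a scalar is subtracted from a vector entrywise. The weights $w_1,w_2,\dots$ are independent uniform signs, independent of the data. The symbol $\PP_{\bw}$ denotes probability over the weights with the data held fixed.

\section{Bootstrapped UCB}\label{sec:ucb}

\paragraph{Problem setup.} There are $K$ arms and $T\ge2$ rounds. The successive pulls of arm $k$ reveal an i.i.d.\ sequence of rewards with mean $\mu_k$. Arm $1$ has the largest mean, and $\Delta_k=\mu_1-\mu_k$. If $n_{k,t}$ counts the pulls of arm $k$ in the first $t$ rounds, the regret is
\[
R(T)=\sum_{k=2}^K\Delta_k\,\EE[n_{k,T}].
\]

\subsection{Multiplier Bootstrap}

For $\bx_n\in\mathbb R^n$ and $\alpha\in(0,1)$, let $q_\alpha(\bx_n)$ be the upper $\alpha$-quantile of $n^{-1}\sum_i w_ix_i$. That is, for every real $z$,
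\begin{equation}\label{eq:quantile}
q_\alpha(\bx_n)\le z\quad\Longleftrightarrow\quad \PP_{\bw}\Big(\frac1n\sum_{i=1}^nw_ix_i>z\Big)\le\alpha .
\end{equation}
The bootstrapped quantile of a sample $\by_n$ is $q_\alpha(\by_n-\bar y_n)$.

\subsection{Second-order Correction}

The bootstrap centers the sample at $\bar y_n$ because the true mean is unknown. The following form of the result of \citet{arlot} bounds the cost of doing so.

\begin{theorem}[Second-order Correction]\label{thm:correction}
Let $y_1,\dots,y_n$ be independent and symmetric about $\mu$. Let $\alpha,\delta\in(0,1)$ and $\kappa_n=1\wedge\sqrt{2\log(1/(\alpha\delta))/n}$. For either choice of sign,
\[
\PP\Big(\pm(\bar y_n-\mu)>q_{\alpha(1-\delta)}(\by_n-\bar y_n)+\kappa_n|\bar y_n-\mu|\Big)\le\alpha .
\]
\end{theorem}

The proof is in Section~\ref{proof:correction}.

\begin{remark}
If $\PP(|\bar y_n-\mu|\ge\varphi(\by_n))\le\alpha$, a union bound gives the same inequality with $\kappa_n\varphi(\by_n)$ as the last term and $2\alpha$ on the right. This implies the inequality derived in the proof of Theorem 2.2 of \citet{hao}. The statement of that theorem omits the factor $2$ in front of the logarithm, and is false in that form (Section~\ref{sec:aux}).
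\end{remark}

\subsection{The Algorithm}

Fix $\beta,\sigma,C_\beta>0$ and $\delta\in[1/T,1-1/T]$, and let $\alpha=1/T^2$. The preliminary bound and the correction term are
\begin{equation}\label{eq:phi}
\varphi_n=C_\beta\sigma\Big(\sqrt{\frac{\log(1/\alpha)}{n}}+\frac{(\log(2/\alpha))^{1/\beta}}{n}\Big),
\qquad c_n=\sqrt{\frac{\ell}{n}}\;\varphi_n .
\end{equation}
\citet{hao} define the algorithm with $\ell=\log(2/(\alpha\delta))$, and analyze it with $\ell=2\log(2/(\alpha\delta))$ and $\delta=1/2$. We allow either value of $\ell$. If $\by_n$ holds the first $n$ rewards of arm $k$, the index of that arm is
\begin{equation}\label{eq:index}
U_{k,n}=\bar y_n+q_{\alpha(1-\delta)}(\by_n-\bar y_n)+c_n .
\end{equation}
Bootstrapped UCB plays every arm once. In each later round $t$ it plays an arm that maximizes $U_{k,n_{k,t-1}}$, with ties broken arbitrarily. As in the original regret theorem, the quantile is exact and $\alpha$ does not vary with $t$.

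\section{Regret Analysis}\label{sec:regret}

\begin{definition}[Sub-Weibull Variable]
For $\beta,\sigma>0$, we write $\|y\|_{\psi_\beta}\le\sigma$ if $\EE\exp(|y/\sigma|^\beta)\le2$.
\end{definition}

We use three finite constants that depend only on $\beta$:
\[
\gamma=\beta\wedge1,\qquad v_\beta=\sup_{x\ge0}x^2\exp(x^\gamma/2-x^\beta),\qquad A_\beta=\max\big\{\sqrt{2v_\beta},\,2^{1/\gamma}\big\}.
\]

\begin{theorem}[Concentration Inequality]\label{thm:concentration}
Let $y_1,\dots,y_n$ be independent with $\|y_i\|_{\psi_\beta}\le\sigma$. For every $\ba\in\mathbb R^n$ and $u\ge2$,
\[
\PP\Big(\Big|\sum_{i=1}^na_i(y_i-\EE y_i)\Big|>3A_\beta\sigma\big(\|\ba\|_2\sqrt u+\|\ba\|_\infty u^{1/\gamma}\big)\Big)\le e^{-u}.
\]
\end{theorem}

The proof is in Section~\ref{proof:concentration}. For $\beta\le1$ this is Theorem 3.1 of \citet{hao}, with an explicit constant. For $\beta>1$ they state the exponent $1/\beta$ in place of $1/\gamma=1$. That version is false for $1<\beta<2$ (Section~\ref{sec:aux}). The regret bounds nevertheless hold with the exponent $1/\beta$.

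\begin{theorem}[Regret Bounds]\label{thm:regret}
Let $\beta>0$, and suppose that the noise of each arm is symmetric with $\psi_\beta$-norm at most $\sigma$. Run bootstrapped UCB with any $C_\beta\ge18\cdot3^{1/\gamma}A_\beta$, and put
\[
\Gamma=2c_1\cdot\#\{k:\Delta_k>4C_\beta\sigma\}.
\]
Then, for every $T\ge2$,
\begin{equation}\label{eq:dep}
R(T)\le\sum_{k:\Delta_k>0}128C_\beta^2\sigma^2\frac{\log T}{\Delta_k}+2^{3+1/\beta}C_\beta\sigma K(\log T)^{1/\beta}+4\sum_{k=2}^K\Delta_k+\Gamma .
\end{equation}
If $T\ge2^{2/\beta-3}K(\log T)^{2/\beta-1}$, then also
\begin{equation}\label{eq:indep}
R(T)\le32\sqrt2\,C_\beta\sigma\sqrt{TK\log T}+4\sum_{k=2}^K\Delta_k+\Gamma .
\end{equation}
When $T\ge e^{1/(2\beta)}$, the term $\Gamma$ may be lowered to $\sum_{k:\,\Delta_k>0,\ b_k<\ell}\min\{2c_1,\ell\Delta_k\}$, where
\begin{equation}\label{eq:bk}
b_k=\frac{128C_\beta^2\sigma^2\log T}{\Delta_k^2}+\frac{8C_\beta\sigma(2\log T)^{1/\beta}}{\Delta_k}.
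\end{equation}
\end{theorem}

Section~\ref{proof:regret} deduces the theorem from the following two-sided estimate for the index, which is proved in Section~\ref{proof:lemma}.

\begin{lemma}\label{lem:index}
Let $\rho_n=\max\{\varphi_n,c_n\}$. Under the assumptions of Theorem~\ref{thm:regret}, for every arm $k$ and every $n\ge1$,
\[
\PP(U_{k,n}<\mu_k)\le2\alpha,\qquad \PP(U_{k,n}>\mu_k+2\rho_n)\le\alpha .
\]
\end{lemma}

\begin{remark}[Relation to the printed theorem]
Theorem 3.2 of \citet{hao} asserts \eqref{eq:dep} and \eqref{eq:indep} with $\Gamma=0$ and an unspecified $C_\beta$. In \eqref{eq:indep} they further bound $4\sum_k\Delta_k$ by $4K\mu_1$, which presumes nonnegative means. Their proof bounds the correction term only when $b_k\ge2\log(4/\alpha)$, and does not verify this condition. (It is printed with an extra divisor $C_\beta^2\sigma^2$, because the factor $C_\beta\sigma$ is dropped from $\varphi$ just before.) Up to their final change of $\alpha$ to $2/T^2$, this is the condition $b_k\ge\ell$ under which the lowered $\Gamma$ vanishes. Without some such condition both printed bounds are false (Section~\ref{sec:large}).
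\end{remark}

\begin{remark}[Size of $\Gamma$]
The qualitative conclusions of \citet{hao} hold for all gaps. Since $\ell\le8\log T$, the regret on a fixed instance is logarithmic when $\beta\ge1$. Moreover, $c_1$ does not depend on the gaps and has order $\sigma(\log T)^{\max\{1,\,1/2+1/\beta\}}$. So $\Gamma=O(\sigma\sqrt{TK\log T})$ once $T\ge K(\log T)^{\max\{1,\,2/\beta\}}$, with a constant depending only on $\beta$ and $C_\beta$.
\end{remark}

\section{Conclusion}

The regret analysis of bootstrapped UCB reduces to one two-sided estimate for its index. Sign reversal gives the lower side, Markov's inequality gives the upper side, and the tail assumption enters through a single truncation. The analysis also shows that the correction term over-explores arms with very large gaps, and determines the worst-case cost of this up to a constant factor.

\clearpage
\appendix
\begin{center}
\Large Supplement to ``A Short Regret Analysis of Bootstrapped UCB''
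\end{center}

Section~\ref{sec:counter} shows why the printed statements must be amended. Sections~\ref{sec:proofs} and~\ref{proof:lemma} contain the complete proof of the regret bounds and do not depend on it. We abbreviate $s=C_\beta\sigma$ and $L=\log(1/\alpha)=2\log T>1$. From \eqref{eq:phi} and the range of $\delta$,
\begin{equation}\label{eq:basic}
\max\{2,L\}\le\ell\le4L,\qquad c_1n^{-3/2}\le c_n\le c_1n^{-1}.
\end{equation}

\section{Counterexamples}\label{sec:counter}

\subsection{Excess Regret for Large Gaps}\label{sec:large}

\begin{theorem}\label{thm:lower}
Let $\beta,\sigma,C_\beta>0$ be arbitrary, $K\ge2$ and $T\ge18K$. Suppose the rewards are noiseless, with $\mu_1=c_1/16$ and $\mu_2=\dots=\mu_K=0$. Then bootstrapped UCB has
\[
R(T)\ge4\sum_{k=2}^K\Delta_k+\frac{(K-1)c_1}{16}.
\]
\end{theorem}

\begin{proof}
Here $U_{k,n}=\mu_k+c_n$. By \eqref{eq:basic}, an arm with at most $4$ pulls has index at least $c_1/8$. An arm with at least $17$ pulls has index at most $c_1/16+c_1/17<c_1/8$. Some arm is pulled an 18th time, and by then every arm must have been pulled $5$ times. Hence $R(T)\ge5(K-1)c_1/16$.
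\end{proof}

Now fix $\beta,\sigma,C_\beta$ and let $T\to\infty$. We have $c_1\ge s(L+L^{1/2+1/\beta})$. The first two terms of \eqref{eq:dep} therefore sum to at most $sK(1024+8L^{1/\beta})=o(Kc_1)$. So \eqref{eq:dep} fails for large $T$ if $\Gamma$ is deleted. Since $\Gamma\le2(K-1)c_1$, it fails even if $\Gamma$ is replaced by $\Gamma/33$.

For \eqref{eq:indep}, take $K=\lfloor T/\max\{18,L^{2/\beta-1}\}\rfloor$. The condition on the horizon, which reads $T\ge KL^{2/\beta-1}/4$, is satisfied. The first term of \eqref{eq:indep} is $O(sK(\sqrt L+L^{1/\beta}))=o(Kc_1)$, whereas $R(T)-4K\mu_1\ge(K-5)c_1/16$. So the printed problem-independent bound fails as well.

The absence of noise is not essential. Noise bounded by $M$ moves each index by at most $3M$, so the proof is unchanged once $6M<c_1/16-c_1/17$.

\subsection{The Two Auxiliary Theorems}\label{sec:aux}

\paragraph{Theorem 2.2 of \citet{hao}.} It asserts that $\bar y_n-\mu$ exceeds
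\[
q_{\alpha(1-\delta)}(\by_n-\bar y_n)+\sqrt{\log(2/(\alpha\delta))/n}\;\varphi(\by_n)
\]
with probability at most $2\alpha$. Let the $y_i$ be uniform signs, $n=10$, $\alpha=2^{-12}$ and $\delta=1/2$. The constant $\varphi=1.01$ is a valid preliminary bound. With probability $2^{-10}=4\alpha$, all the $y_i$ equal $1$. Then $\bar y_n-\mu=1$, the quantile is $0$, and the threshold is $1.01\sqrt{1.4\log2}<1$.

\paragraph{Theorem 3.1 of \citet{hao} for $1<\beta<2$.} Let the $y_i$ be i.i.d.\ and symmetric with $\PP(|y_i|>t)=e^{-t^\beta}$. Take $a_i=1$ and $u=2n^2$. With probability $2^{-n}e^{-n^2}>e^{-u}$, every $y_i$ exceeds $n^{1/\beta}$, and then $\sum_iy_i>n^{1+1/\beta}$. The asserted deviation bound has order $\sqrt{nu}+u^{1/\beta}=O(n^{3/2}+n^{2/\beta})$, which is $o(n^{1+1/\beta})$.

\section{Proofs of Main Theorems}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:correction}}\label{proof:correction}

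Put $\bxi_n=\by_n-\mu$ and $q=q_{\alpha(1-\delta)}(\by_n-\bar y_n)$. Given $|\xi_1|,\dots,|\xi_n|$, each of $\pm\bar\xi_n$ has the law of $n^{-1}\sum_iw_i|\xi_i|$, and $q_\alpha(\bxi_n)$ is the upper $\alpha$-quantile of this law. Hence $\PP(\pm\bar\xi_n>q_\alpha(\bxi_n))\le\alpha$. It suffices to show that $q_\alpha(\bxi_n)\le q+\kappa_n|\bar\xi_n|$ for every sample.

Fix the sample and write
\[
\frac1n\sum_{i=1}^nw_i\xi_i=\frac1n\sum_{i=1}^nw_i(y_i-\bar y_n)+\bar w_n\bar\xi_n .
\]
The first term on the right exceeds $q$ with probability at most $\alpha(1-\delta)$. The second exceeds $\kappa_n|\bar\xi_n|$ with probability at most $\PP_{\bw}(\bar w_n>\kappa_n)$. This is zero if $\kappa_n=1$. Otherwise, Markov's inequality bounds it by $e^{-n\kappa_n^2}(\cosh\kappa_n)^n\le e^{-n\kappa_n^2/2}=\alpha\delta$. The two probabilities sum to at most $\alpha$, and \eqref{eq:quantile} gives the claim. \qed

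\subsection{Proof of Theorem~\ref{thm:concentration}}\label{proof:concentration}

We may assume $\sigma=1$ and $\ba\ne0$. Put
\[
r=A_\beta\big(\|\ba\|_2\sqrt u+\|\ba\|_\infty u^{1/\gamma}\big),\qquad X_i=\frac{ua_iy_i}{r},\qquad g(x)=x^2e^{|x|\wedge u}.
\]
Since $r\ge(2u)^{1/\gamma}|a_i|$, we have $|X_i|\wedge u\le|X_i|^\gamma u^{1-\gamma}\le|y_i|^\gamma/2$. By the definition of $v_\beta$,
\begin{equation}\label{eq:g}
\sum_{i=1}^n\EE g(X_i)\le\frac{u^2}{r^2}\sum_{i=1}^na_i^2\,v_\beta\,\EE e^{|y_i|^\beta}\le\frac{2v_\beta u^2\|\ba\|_2^2}{r^2}\le u .
\end{equation}
We use \eqref{eq:g} twice. First, by Markov's inequality,
\[
\PP\big(\max_i|X_i|>u\big)\le u/g(u)\le e^{-u}/2 .
\]
Second, Taylor's formula gives $e^z\le1+z+z^2e^{\max\{z,0\}}/2$. Taking $z=x\wedge u$ yields $e^{x\wedge u}\le1+x+g(x)/2$ for all real $x$. Thus $\EE e^{X_i\wedge u}\le\exp(\EE X_i+\EE g(X_i)/2)$. By independence and Markov's inequality,
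\[
\PP\Big(\sum_{i=1}^n\big((X_i\wedge u)-\EE X_i\big)>3u\Big)\le e^{u/2-3u}\le e^{-u}/4 .
\]
The same bound holds with $-X_i$ in place of $X_i$. Outside these three events, $|\sum_i(X_i-\EE X_i)|\le3u$. Multiplying by $r/u$ gives the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:regret}}\label{proof:regret}

\paragraph{Problem-Dependent Bound.} Fix an arm $k$ with $\Delta_k>0$. Let $\cE$ be the event that $U_{1,n}\ge\mu_1$ for all $n\in[T]$. On $\cE$, arm $k$ receives an $(n+1)$-th pull, for $n\ge1$, only if $U_{k,n}\ge\mu_1$. Hence
\[
n_{k,T}\le1+\sum_{n=1}^T\mathbf I\{U_{k,n}\ge\mu_k+\Delta_k\}+T\,\mathbf I\{\cE^c\}.
\]
Let $m$ be the largest $n\in[T]$ with $\rho_n\ge\Delta_k/2$, or $m=0$ if there is none. By Lemma~\ref{lem:index}, each summand with $n>m$ has expectation at most $\alpha$, and $\PP(\cE^c)\le2\alpha T$. Therefore
\begin{equation}\label{eq:pulls}
\EE[n_{k,T}]\le1+m+\alpha T+2\alpha T^2\le m+4 .
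\end{equation}

It remains to compare $m$ with $b_k=64s^2L/\Delta_k^2+8sL^{1/\beta}/\Delta_k$. Suppose that $m>b_k$. Then $s\sqrt{L/m}$ and $sL^{1/\beta}/m$ are both less than $\Delta_k/8$, and we draw three conclusions.
\begin{enumerate}
\item We have $m\Delta_k\le2c_1$. Indeed, \eqref{eq:phi} and \eqref{eq:basic} give $c_m\le c_1/m$ and $\varphi_m\le\Delta_k/8+\varphi_1/m\le\Delta_k/8+3c_1/(4m)$. If $c_1/m<\Delta_k/2$, both would be less than $\Delta_k/2$, contrary to the choice of $m$.
\item If $\beta L\ge1$, that is, $T\ge e^{1/(2\beta)}$, then $m<\ell$ and $\Delta_k>4s$. Indeed, $(L+\log2)^{1/\beta}\le2^{1/(\beta L)}L^{1/\beta}\le2L^{1/\beta}$, so $\varphi_m\le3\Delta_k/8<\rho_m$. Thus $c_m>\varphi_m$, which means $m<\ell$. Then $b_k<\ell\le4L$ forces $\Delta_k>4s$.
\item If $\beta L<1$, then again $\Delta_k>4s$. Otherwise $b_k\ge2L^{1/\beta}\ge2L^L\ge2e^{L-1}=2T^2/e\ge T\ge m$.
\end{enumerate}
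So either $m\le b_k$, or $m\Delta_k$ is at most the contribution $\Gamma_k$ of arm $k$ to $\Gamma$. This holds for both versions of $\Gamma$. By \eqref{eq:pulls},
\begin{equation}\label{eq:arm}
\Delta_k\EE[n_{k,T}]\le\frac{64s^2L}{\Delta_k}+8sL^{1/\beta}+4\Delta_k+\Gamma_k .
\end{equation}
Summing over $k$ and substituting $L=2\log T$ gives \eqref{eq:dep}.

\paragraph{Problem-Independent Bound.} Let $\varepsilon=8s\sqrt{KL/T}$. The arms with $\Delta_k\le\varepsilon$ contribute at most $T\varepsilon$ to the regret. Applying \eqref{eq:arm} to the others,
\[
R(T)\le16s\sqrt{TKL}+8sKL^{1/\beta}+4\sum_{k=2}^K\Delta_k+\Gamma .
\]
The condition on the horizon reads $T\ge KL^{2/\beta-1}/4$. It says exactly that the second term is at most the first, and \eqref{eq:indep} follows. \qed

\section{Proof of Main Lemma}\label{proof:lemma}

We prove Lemma~\ref{lem:index}. Let $\by_n$ hold the first $n$ rewards of arm $k$. Put $\bxi_n=\by_n-\mu_k$ and $q=q_{\alpha(1-\delta)}(\by_n-\bar y_n)$, so that $U_{k,n}-\mu_k=\bar\xi_n+q+c_n$.

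By \eqref{eq:phi}, both $s\sqrt{L/n}$ and $sL^{1/\beta}/n$ are at most $\varphi_n$, and $sL/n\le c_n$. Since $\gamma$ is either $\beta$ or $1$, it follows that
\[
3A_\beta\sigma\Big(\sqrt{\frac{3L}{n}}+\frac{(3L)^{1/\gamma}}{n}\Big)\le\frac{6\cdot3^{1/\gamma}A_\beta}{C_\beta}\,\rho_n\le\frac{\rho_n}{3}.
\]
Theorem~\ref{thm:concentration} with $u=3L$ therefore gives
\begin{equation}\label{eq:radius}
\PP\Big(\Big|\frac1n\sum_{i=1}^na_i\xi_i\Big|>\frac{\rho_n}{3}\Big)\le\alpha^3\qquad\text{for every fixed }\ba\in[-1,1]^n .
\end{equation}

\paragraph{Lower Bound.} By Theorem~\ref{thm:correction} and \eqref{eq:radius}, we have $-\bar\xi_n\le q+\kappa_n\rho_n/3$ outside an event of probability $\alpha+\alpha^3\le2\alpha$. With $x=\sqrt{\ell/n}$,
\[
\kappa_n\rho_n\le\sqrt2\,\min\{1,x\}\max\{1,x\}\,\varphi_n=\sqrt2\,c_n .
\]
Hence $\bar\xi_n+q+c_n\ge0$ outside that event.

\paragraph{Upper Bound.} Consider
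\[
Z=\bar\xi_n+\frac1n\sum_{i=1}^nw_i(y_i-\bar y_n)=\frac1n\sum_{i=1}^n(1+w_i-\bar w_n)\,\xi_i .
\]
The coefficients lie in $[-3,3]$. Conditioning on the weights and using \eqref{eq:radius}, we get $\PP(Z>\rho_n)\le\alpha^3$. By \eqref{eq:quantile}, Markov's inequality and $1-\delta\ge\alpha$,
\[
\PP(\bar\xi_n+q>\rho_n)=\PP\Big(\PP_{\bw}(Z>\rho_n)>\alpha(1-\delta)\Big)\le\frac{\alpha^3}{\alpha(1-\delta)}\le\alpha .
\]
Outside this event, $U_{k,n}-\mu_k\le\rho_n+c_n\le2\rho_n$. \qed

\end{document}
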